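\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Exm}[Thm]{Example}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\D}{\mathcal{D}}
\renewcommand{\epsilon}{\varepsilon}

\title{One Shift Suffices: A Short Privacy Proof for the\\ Verifiable Distributed Discrete Laplace Mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A differentially private mechanism that runs inside a cryptographic circuit has finitely many coins, so its privacy proof must account for rounding and truncation. Sun and He give a tight account for their Verifiable Distributed Discrete Laplace Mechanism (VDDLM), whose noise is the difference of two truncated, approximately geometric variables. Their proof estimates the distribution of this difference on four ranges of outputs and then composes over coordinates.

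We prove the same theorem, with the same parameters and for every dimension and integer sensitivity, by one upward shift of the underlying variables and a union bound. The distribution of the difference is never used. A symmetry argument also shortens the proof of tightness and improves its lower bound from $\hat\delta/2$ to $\hat\delta-\hat\delta^2/2$, where $\hat\delta$ is the guaranteed failure probability.
\end{abstract}

\section{Introduction}

Statistics about individuals are often computed by servers that neither the data owners nor the analyst can inspect. Differential privacy (DP)~\cite{DMNS06} protects the individuals only if these servers add the prescribed noise. A zero-knowledge proof can certify that they did, but what it certifies is the evaluation of a finite circuit. The privacy guarantee must therefore hold for the rounded and truncated noise that this circuit produces.

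Sun and He~\cite{SH} meet this requirement with the \emph{Verifiable Distributed Discrete Laplace Mechanism (VDDLM)}. It assembles two bounded non-negative integers $X_+$ and $X_-$ from biased bits and adds $X_+-X_-$ to the query answer. Their main theorem gives explicit privacy parameters $(\hat\epsilon,\hat\delta)$ and shows that they are asymptotically tight.\footnote{We follow, and compare with, the version of~\cite{SH} in which this is Theorem~4.1. It is extended to all integer sensitivities in Theorem~B.3, and its tightness is Lemma~B.4.} Most of the work in their proof concerns the distribution of $X_+-X_-$. Truncation leaves an error term in the comparison of its probabilities, and these terms must be reindexed and summed without double counting.

In this study, we compare the two executions before the subtraction takes place. A difference can be raised by raising $X_+$, and it can be lowered by raising $X_-$. Every change in the query answer can thus be absorbed by moving variables \emph{upward}, which fails only at the top of their range, where there is least probability. This observation gives the following results.

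\begin{itemize}[leftmargin=*]
\item We prove the $(\hat\epsilon,\hat\delta)$ guarantee directly from the definition of DP, treating all coordinates and both signs at once. \textbf{(Section~\ref{sec:privacy})}
\item We prove tightness with the same shift, and reduce the gap in the failure probability from a factor of $1/2$ to a factor of $1-\hat\delta/2$. \textbf{(Section~\ref{sec:tight})}
\item For completeness, we derive the accompanying bound on the number of coins, with explicit constants. The privacy and tightness arguments do not use it. \textbf{(Section~\ref{sec:complexity})}
\end{itemize}

\subsection{Related Work}

The closest work is the analysis of \textbf{Sun and He}~\cite{SH}, which is the only earlier proof of the theorem that we know. Table~\ref{tab:comparison} compares the two arguments. The mechanism and the theorem are theirs. We also keep three of their ingredients and prove them again: the binary carry calculation, the use of monotonicity to add tail probabilities over coordinates, and the threshold event for the lower bound. Their lower bound already shifts one component. Our point is that such a shift proves the upper bound too, so the convolution estimate (their Lemma~B.2) and the case analysis built on it can be removed.

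\begin{table}[ht]
\centering
\caption{Ingredients of the two proofs of the privacy theorem.}
\label{tab:comparison}
\smallskip
\begin{tabular}{@{}lll@{}}
\toprule
 & Sun and He~\cite{SH} & This study\\
\midrule
Distribution of $X_+$ and $X_-$ & binary carry & binary carry\\
Distribution of $X_+-X_-$ & convolution estimate with remainder & not needed\\
Comparison of outputs & four ranges, reindexed double sums & one shift\\
Several coordinates & composition theorem & union bound\\
Lower bound on $\delta$ & $\hat\delta/2$, by a prefix-sum estimate & $\hat\delta-\hat\delta^2/2$, by symmetry\\
\bottomrule
\end{tabular}
\end{table}

The general method is well established. Proving DP by an injection of the noise that preserves the output is the \textbf{randomness alignment} of Zhang and Kifer~\cite{ZK17}, a relative of \textbf{approximate couplings}~\cite{BGGHS16}. Charging the unmatched boundary mass to $\delta$ is the usual treatment of truncated Laplace noise~\cite{GDGK18,Ghazi24} and of one-sided noise~\cite{CHM21}. Our contribution is the choice of an alignment that yields exactly the parameters of VDDLM.

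In the wider literature on secure computation, the sampling of geometric variables from independent bits goes back to Dwork et al.~\cite{DKMMN06} and is used in later protocols~\cite{WYFCW23,FW26}. Eriguchi et al.~\cite{EIKN22} study other finite-range versions of discrete Laplace noise. None of the cited results is needed in our proofs.

\section{Preliminaries}

We write $[n]=\{0,\dots,n-1\}$, and $D\simeq D'$ for neighbouring databases in a space $\D$. A query $\Q:\D\to\Z^d$ has \emph{sensitivity at most $\Delta$} if $\|\Q(D)-\Q(D')\|_1\le\Delta$ whenever $D\simeq D'$.

\subsection{Differential Privacy (DP)}

\begin{Def}[Differential Privacy~\cite{DMNS06,DKMMN06}]
A mechanism $\M$ with values in $\Z^d$ is $(\epsilon,\delta)$-DP if
\[
\Pr[\M(D)\in T]\le e^{\epsilon}\Pr[\M(D')\in T]+\delta
\qquad\text{for all $D\simeq D'$ and $T\subseteq\Z^d$.}
\]
\end{Def}

\subsection{Parameter Selection}\label{sec:selection}

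Fix an integer $\Delta\ge1$, targets $\epsilon^\dagger>0$ and $0<\delta^\dagger<1$, and a tolerance $0<\xi<\epsilon^\dagger$. Put $m=\lceil\log_2\Delta\rceil$. In terms of log-odds, Algorithm~2 of~\cite{SH} performs the following steps for $i=0,1,2,\dots$.

\begin{enumerate}[leftmargin=*]
\item Set $w_i^*=\epsilon^\dagger/\Delta+\sum_{j<i}w_j$ and $p_i^*=1/(1+e^{w_i^*})$.
\item Round $p_i^*$ to a nearest multiple $\hat p_i$ of $2^{-\nu_i}$. Here $\nu_i$ is the least positive integer for which $0<\hat p_i<1$ and $w_i:=\ln\frac{1-\hat p_i}{\hat p_i}$ satisfies $|w_i-w_i^*|\le\xi/\Delta$.
\item If $i\ge m$ and $\prod_{j=m}^{i}\hat p_j\le\delta^\dagger$, set $\gamma=i+1$ and stop.
\end{enumerate}

The privacy analysis uses only the conditions tested in Steps 2 and 3, namely
\begin{equation}\label{eq:tests}
a_i:=w_i-\sum_{j<i}w_j\in\left[\frac{\epsilon^\dagger-\xi}{\Delta},\frac{\epsilon^\dagger+\xi}{\Delta}\right]\quad(i\in[\gamma]),
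\qquad \gamma>m,
\qquad \prod_{i=m}^{\gamma-1}\hat p_i\le\delta^\dagger.
\end{equation}

\subsection{Noise Sampling Circuit}

Let $B_0,\dots,B_{\gamma-1}$ be independent bits with $\Pr[B_i=1]=\hat p_i$. The circuit obtains $B_i$ by comparing an integer formed from $\nu_i$ fair coins with $2^{\nu_i}\hat p_i$. Put
\[
N=2^\gamma,\qquad X=\sum_{i\in[\gamma]}2^iB_i\in[N],\qquad q(x)=\Pr[X=x].
\]
The mechanism implemented by VDDLM~\cite[Algorithm~1]{SH} is
\[
\M(D)=\Q(D)+X_+-X_-,
\]
where the $2d$ coordinates of $Z=(X_+,X_-)$ are independent copies of $X$. We denote the range of $Z$ by $\Omega=[N]^{2d}$.

\section{Analysis of VDDLM}

\subsection{Privacy}\label{sec:privacy}

The proof matches each value of $Z$ under $D$ with a larger value that produces the same output under $D'$. The probability ratio of matched values accounts for $\hat\epsilon$, and the values pushed out of $\Omega$ account for $\hat\delta$.

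\begin{Exm}
If $\Q(D)-\Q(D')=(2,-1)$, we add $2$ to the first coordinate of $X_+$ and $1$ to the second coordinate of $X_-$. Subtracting $1$ from the second coordinate of $X_+$ would have the same effect as the latter move, but it would fail at the most likely value, $0$.
\end{Exm}

\begin{Thm}[{\cite[Theorems~4.1 and~B.3]{SH}}]\label{thm:dp}
If $\Q:\D\to\Z^d$ has sensitivity at most $\Delta$, then $\M$ is $(\hat\epsilon,\hat\delta)$-DP, where
\begin{align}
\hat\epsilon&:=\Delta\max_{i\in[\gamma]}a_i\in[\epsilon^\dagger-\xi,\epsilon^\dagger+\xi],\label{eq:eps}\\
\hat\delta&:=\Pr[X\ge N-\Delta]\le\prod_{i=m}^{\gamma-1}\hat p_i\le\delta^\dagger.\label{eq:delta}
\end{align}
When $\Delta$ is a power of two, $\hat\delta$ equals the product in~\eqref{eq:delta}.
\end{Thm}

\begin{proof}[Proof of Theorem~\ref{thm:dp}]
The product in~\eqref{eq:delta} is the probability that $B_m=\dots=B_{\gamma-1}=1$, that is, that $X\ge N-2^m$. As $\Delta\le2^m$, the claims about the values of $\hat\epsilon$ and $\hat\delta$ follow from~\eqref{eq:tests}.

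Passing from $x$ to $x+1<N$ changes some bit $i$ from $0$ to $1$, changes all lower bits from $1$ to $0$, and leaves the rest alone. Hence
\begin{equation}\label{eq:carry}
\frac{q(x)}{q(x+1)}=\frac{1-\hat p_i}{\hat p_i}\prod_{j<i}\frac{\hat p_j}{1-\hat p_j}=e^{a_i}\in\left[e^{(\epsilon^\dagger-\xi)/\Delta},\,e^{\hat\epsilon/\Delta}\right].
\end{equation}
In particular, $q$ is decreasing on $[N]$.

Fix $D\simeq D'$ and $T\subseteq\Z^d$. Split $\Q(D)-\Q(D')=u_+-u_-$ into its positive and negative parts, and let $u=(u_+,u_-)$. Then $u\ge0$, $\|u\|_1\le\Delta$, and for every $z=(z_+,z_-)$,
\[
\Q(D)+z_+-z_-=\Q(D')+(z_++u_+)-(z_-+u_-).
\]
Thus $z$ under $D$ and $z+u$ under $D'$ give the same output. If both lie in $\Omega$, then $\|u\|_1$ applications of~\eqref{eq:carry} give $\Pr[Z=z]\le e^{\hat\epsilon}\Pr[Z=z+u]$. Sum this over all such $z$ whose output under $D$ lies in $T$. Since $z\mapsto z+u$ is injective,
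\[
\Pr[\M(D)\in T]\le e^{\hat\epsilon}\Pr[\M(D')\in T]+\Pr[Z+u\notin\Omega].
\]
Finally, the average of the last $u_k$ values of the decreasing function $q$ is at most the average of its last $\Delta$ values, which is $\hat\delta/\Delta$. Therefore
\[
\Pr[Z+u\notin\Omega]\le\sum_{k\in[2d]}\Pr[X\ge N-u_k]\le\sum_{k\in[2d]}u_k\,\frac{\hat\delta}{\Delta}\le\hat\delta.\qedhere
\]
\end{proof}

\subsection{Tightness}\label{sec:tight}

As in~\cite{SH}, tightness is witnessed by neighbours whose answers differ by $\Delta$ in one coordinate. Every one-dimensional query of sensitivity exactly $\Delta$ has such a pair.

\begin{Lem}[Tightness]\label{lem:tight}
Suppose that $D\simeq D'$ and $\Q(D)_k-\Q(D')_k=\Delta$. Then the set $T=\{t\in\Z^d:t_k\ge\Q(D)_k\}$ satisfies
\[
\Pr[\M(D)\in T]\ge e^{\epsilon^\dagger-\xi}\Pr[\M(D')\in T]+\hat\delta-\hat\delta^2/2.
\]
\end{Lem}

\begin{proof}[Proof of Lemma~\ref{lem:tight}]
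Let $X$ and $Y$ be the $k$th coordinates of $X_+$ and $X_-$. The two probabilities are $\Pr[X\ge Y]$ and $\Pr[X\ge Y+\Delta]$. Within $[N]^2$, the shift $(x,y)\mapsto(x+\Delta,y)$ maps $\{y\le x<N-\Delta\}$ bijectively onto $\{x\ge y+\Delta\}$. By~\eqref{eq:carry},
\[
\Pr[X\ge Y]\ge e^{\epsilon^\dagger-\xi}\Pr[X\ge Y+\Delta]+\Pr[X\ge Y,\ X\ge N-\Delta].
\]
By symmetry, the last term is at least $\frac12\Pr[\max(X,Y)\ge N-\Delta]=\frac12\bigl(1-(1-\hat\delta)^2\bigr)$.
\end{proof}

Consequently, $\M$ is not $(\epsilon,\delta)$-DP for any pair with $\epsilon\le\underline\epsilon$ and $\delta<\underline\delta$, where
\[
\underline\epsilon:=\epsilon^\dagger-\xi\ge\frac{\epsilon^\dagger-\xi}{\epsilon^\dagger+\xi}\,\hat\epsilon,
\qquad
\underline\delta:=\hat\delta-\frac{\hat\delta^2}{2}\ge\frac{\hat\delta}{2}.
\]
These are the lower bounds of~\cite[Lemma~B.4]{SH}, with a larger $\underline\delta$. This completes the proof of the main theorem of~\cite{SH}.

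\subsection{Circuit Complexity}\label{sec:complexity}

A separate result of Sun and He~\cite[Theorem~4.2]{SH} bounds the number of fair coins per output coordinate, which is $2\sum_i\nu_i$. We give an explicit form that holds for every tolerance $0<\xi<\epsilon^\dagger$.

\begin{Thm}\label{thm:complexity}
The parameter selection terminates, and
\[
\sum_{i\in[\gamma]}\nu_i\le4\log_2\frac1{\hat\delta}+\log_2\left(2+\frac{4\Delta}{\xi}\right)\log_2\left(\frac{16\Delta}{\hat\epsilon}\ln\frac1{\hat\delta}\right).
\]
With each logarithm read as at least $1$, this is $O\bigl(\log\frac1{\hat\delta}+\log\frac\Delta\xi\,(\log\frac\Delta{\hat\epsilon}+\log\log\frac1{\hat\delta})\bigr)$.
\end{Thm}

\begin{proof}[Proof sketch of Theorem~\ref{thm:complexity}]
Level $i$ needs $O(w_i+\log(\Delta/\xi))$ coins. The partial sums of the $w_i$ at least double at each level, yet they never exceed $2\ln(1/\hat\delta)$. This bounds both their total and the number of levels. Appendix~\ref{app:complexity} contains the complete calculation.
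\end{proof}

\section{Limitations and Discussion}

Like the theorem it reproves, our analysis treats the coins of the circuit as independent and fair. Replacing them by pseudorandom coins and running the circuit among mutually distrustful parties are handled by the cryptographic framework of~\cite{SH}, which we do not revisit.

Tightness also has the same scope as in the original proof. It concerns the pair $(\epsilon,\delta)$ jointly, for a query that can spend its whole sensitivity on one coordinate. It does not rule out a smaller $\delta$ at a larger $\epsilon$, or better parameters for queries whose changes are always spread over many coordinates.

\section{Conclusions}

The privacy theorem for VDDLM follows from a binary carry, an upward shift and a union bound, and the same shift shows that it is tight. Once the ratio bounds~\eqref{eq:carry} are known, neither shift argument refers to the bits again. The same proofs therefore apply to any other sampler on $[N]$ whose consecutive probabilities satisfy those bounds.

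\appendix
\section{Details of the Circuit Complexity Bound}\label{app:complexity}

We follow the outline of~\cite{SH}, bounding first the precision of each level and then the number of levels.

\begin{proof}[Proof of Theorem~\ref{thm:complexity}]
\emph{Precision and termination.}
Let $\eta=\xi/\Delta$ and $\theta=1-e^{-\eta/2}$, so that $1/\theta\le1+2/\eta$. By induction, each completed level has $w_j\ge(\epsilon^\dagger-\xi)/\Delta>0$, and hence $p_i^*<1/2$. At precision $\nu=\lfloor\log_2(1/(\theta p_i^*))\rfloor\ge1$, the rounding error is at most $2^{-\nu-1}\le\theta p_i^*$. Rounding then multiplies each of $p_i^*$ and $1-p_i^*$ by a factor in $[1-\theta,1+\theta]\subseteq[e^{-\eta/2},e^{\eta/2}]$, so the test in Step~2 of Section~\ref{sec:selection} succeeds. Since $1/p_i^*\le2e^{w_i^*}$,
\begin{equation}\label{eq:precision}
\nu_i\le\frac{w_i^*}{\ln2}+\log_2\left(2+\frac{4\Delta}{\xi}\right).
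\end{equation}
Every $\hat p_i$ is below $1/2$, so the test in Step~3 eventually succeeds as well.

\emph{Effect of rounding.}
The integers $\tau=2^{\nu_i}\hat p_i$ and $\sigma=2^{\nu_i}-\tau$ satisfy $1\le\tau<\sigma$ and have an even sum, so $\sigma\ge\tau+2$. It follows that
\[
e^{w_i^*}\le\frac{\sigma+1/2}{\tau-1/2}\le\frac\sigma\tau\cdot\frac{\tau+1/2}{\tau-1/2}\le\frac\sigma\tau\cdot\frac{\tau+2}{\tau}\le\left(\frac\sigma\tau\right)^2=e^{2w_i}.
\]
Thus $w_i^*\le2w_i$. In particular, $w_0\ge\epsilon^\dagger/(2\Delta)\ge\hat\epsilon/(4\Delta)$.

\emph{Summation.}
Put $W_i=\sum_{j\le i}w_j$, with $W_{-1}=0$. The inequality $a_i>0$ says that $w_i>W_{i-1}$, so $2W_{i-1}\le W_i\le2w_i$. By~\eqref{eq:delta}, we also have $\hat\delta\le\hat p_{\gamma-1}\le e^{-w_{\gamma-1}}$. Therefore
\[
2^{\gamma-1}\frac{\hat\epsilon}{4\Delta}\le W_{\gamma-1}\le2w_{\gamma-1}\le2\ln\frac1{\hat\delta}.
\]
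This gives $\gamma\le\log_2\bigl(\frac{16\Delta}{\hat\epsilon}\ln\frac1{\hat\delta}\bigr)$ and $\sum_iw_i^*\le2W_{\gamma-1}\le4\ln\frac1{\hat\delta}$. Summing~\eqref{eq:precision} over $i\in[\gamma]$ proves the theorem.
\end{proof}

\end{document}
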